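\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Optimal Iteration Complexity of First-Order Methods\\ for Robust MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method for an $s$-rectangular robust Markov Decision Process (MDP) computes, at each iteration, one proximal mapping over the uncertainty set of each state. We determine how many iterations such methods need. Let $H$ be the effective horizon and $\epsilon$ the accuracy. Let the uncertainty sets be arbitrary convex subsets of Kullback-Leibler balls of radius $\alpha\in[1,H^2/\epsilon]$. With entropic proximal mappings, the optimal number of iterations is
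\[
\widetilde\Theta\left(H^{2}\left(\alpha^{1/3}\epsilon^{-2/3}+\alpha^{1/2}\epsilon^{-1/2}\right)\right).
\]
By comparison, Value Iteration with primal-dual updates takes $\widetilde O(\alpha^{1/2}H^3\epsilon^{-1})$ iterations. Our algorithm is deterministic, and its bound does not involve the numbers of states and actions. The exponent of $H$ relies on the law of total variance, although nothing is sampled. Our lower bound holds for all randomized methods, with no span assumption. It also shows that Euclidean projections, on sets of bounded Euclidean radius, require $\widetilde\Omega(H^{7/3}\epsilon^{-2/3})$ iterations.
\end{abstract}

\section{Introduction}

We consider robust MDPs with $S$ states, $A$ actions, costs $c_{sa}\in[0,1]$ and discount factor $\lambda=1-1/H$. A policy $x$ assigns a distribution $x_s\in\Delta(A)$ to each state. A kernel $y$ assigns a distribution $y_{sa}\in\Delta(S)$ to each state-action pair. With $C(x,y)$ the expected discounted cost from an initial distribution $p_0$, the problem is
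\[
\min_x\ \max_{y\in\PP}\ C(x,y)
\]
\cite{Iyengar,Nilim}. We take $\PP=\times_s\PP_s$ to be $s$-rectangular, with each $\PP_s\subseteq\Delta(S)^A$ nonempty, closed and convex. Value Iteration (VI) then solves the problem, but each of its updates is a saddle-point problem over $\PP_s$ \cite{WKR}.

Grand-Cl\'ement and Kroer \cite{GK} replaced these updates by proximal steps. Their first-order method (FOM), called FOM-VI, accesses $\PP_s$ only through its proximal mapping, so it applies whenever this mapping can be computed. Its error decreases almost as fast as the inverse of the number of iterations. This is the rate of a primal-dual method that is told the optimal value vector in advance. Their analysis does not track the horizon, and it gives no limit on what another method could do with the same mappings.

We settle the iteration complexity of this framework, up to logarithmic factors, for its entropic (or $\ell_1$) setup. Table~\ref{tab} compares the bounds. Our contributions are the following.

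\medskip\noindent\textbf{A faster first-order method.}
Suppose that each $\PP_s$ lies in a Kullback-Leibler (KL) ball of radius $\alpha\ge1$. We find a policy and a kernel with duality gap at most $\epsilon$ in $\widetilde O(N^*)$ iterations, where
\begin{equation}\label{eq:N}
N^*=H^2\left(\alpha^{1/3}\epsilon^{-2/3}+\alpha^{1/2}\epsilon^{-1/2}\right)
\end{equation}
(Theorem~\ref{th:upper}). Every convex set qualifies with $\alpha=A\log S$. For $\epsilon\le1$, $N^*$ is at most of order $\alpha^{1/2}H^2/\epsilon$, which is the usual primal-dual bound when the optimal value vector is \emph{known}.

\medskip\noindent\textbf{A matching lower bound.}
Every randomized method needs $\widetilde\Omega(N^*)$ iterations, even with unlimited computation between iterations (Theorem~\ref{th:lower}). Thus both terms of \eqref{eq:N} are necessary. Our instances force a method to solve $\Omega(H)$ hard saddle-point problems one after another, and no warm start avoids this.

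\medskip\noindent\textbf{The effect of the proximal setup.}
The same construction applies to the Euclidean (or $\ell_2$) setup, with the radius $\alpha$ measured as for ellipsoidal sets. There, $\widetilde\Omega(\alpha^{1/3}H^{7/3}\epsilon^{-2/3})$ iterations are necessary, so \eqref{eq:N} has no Euclidean counterpart.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Method & Iterations, up to logarithms\\
\midrule
FOM-VI \cite{GK}, for fixed $H$ and $q\ge1$ & $(A^2/\epsilon)^{1+1/q}$\\
VI with primal-dual updates \cite{CP,Nemirovski} & $\alpha^{1/2}H^3\epsilon^{-1}$\\
VI with smoothing \cite{Nesterov} and the methods of \cite{Loginov,MBGM} & $\alpha^{1/3}H^{7/3}\epsilon^{-2/3}$\\
This paper, upper and lower bound & $H^2(\alpha^{1/3}\epsilon^{-2/3}+\alpha^{1/2}\epsilon^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Bounds in the $\ell_1$ setup. The two middle rows combine known results; see Section~\ref{sec:prelim}.}
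\label{tab}
\end{table}

\medskip\noindent\textbf{Related work.} We group the closest results by topic and indicate what we take from them.

\medskip\noindent\textbf{Algorithms for robust MDPs and Markov games.}
Ho, Petrik and Wiesemann \cite{HPW} compute Bellman updates quickly when $\PP_s$ is exactly a norm ball or a divergence ball. Their algorithms use the explicit form of the set, so our lower bound does not apply to them. Wolter and Sutter \cite{WS} give primal-dual methods for entropy-regularized problems with $(s,a)$-rectangular KL sets. For zero-sum Markov games, Cen, Wei and Chi \cite{CWC} obtain $\widetilde O(H^3/\epsilon)$ iterations by running an extragradient method inside VI.

\medskip\noindent\textbf{Faster rates for static problems.}
The exponent $2/3$ is known for problems without dynamics. Karmarkar, O'Carroll and Sidford \cite{KOS} solve matrix games with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products, which matches the deterministic lower bound of Kornowski and Shamir \cite{KS}. We take from \cite{KOS} the idea of regularizing towards several past iterates at once. Cubic rates for Euclidean-smooth minimization over the $\ell_1$ ball were proved in \cite{Ouyang} for quadratics and in \cite{Loginov,MBGM} in general; see \cite{BGMM} for the Lipschitz case. Our Lemma~\ref{lem:null} exploits the same geometry. It must also handle a norm that changes with the kernel, and we prove it with the center-of-gravity method.

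\medskip\noindent\textbf{Total variance.}
The law of total variance is a standard way to save a factor $H$ in \emph{sample} complexity, for MDPs \cite{Azar,Sidford} and for Markov games \cite{Li}. We use it to control optimization error. We also borrow the monotone value updates of \cite{Sidford}.

\medskip\noindent\textbf{Lower bounds.}
The lower bounds for VI in \cite{GG,LR} assume exact Bellman updates and a span condition. Our construction uses the chain technique of oracle complexity \cite{NY}, which \cite{WoS} extends to proximal oracles. Its device for hiding directions from large queries is close in spirit to the wall function of \cite{Bubeck}.

\section{Preliminaries on Robust MDPs}\label{sec:prelim}

\textbf{Notation.} Inequalities between vectors, and scalar functions of vectors, are taken coordinatewise. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. We divide value vectors by $H$, so that they lie in $[0,1]^S$. The cost $C$ and the accuracy $\epsilon$ are not rescaled. A policy is $\epsilon$-optimal if its worst-case cost is within $\epsilon$ of the optimum.

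\medskip\noindent\textbf{Value Iteration.} Let
\[
F^{x,y}(v)_s=\sum_a x_{sa}\left((1-\lambda)c_{sa}+\lambda y_{sa}^\top v\right).
\]
Define, state by state, $F^x=\max_{y\in\PP}F^{x,y}$, $F^y=\min_xF^{x,y}$ and $F=\min_xF^x=\max_{y\in\PP}F^y$. These operators are monotone, and adding a constant $r$ to $v$ adds $\lambda r$ to their output. We write $v^x$, $v^y$ and $v^*$ for their fixed points. Then \cite{WKR}
\[
\max_{y'\in\PP}C(x,y')=Hp_0^\top v^x,\qquad \min_{x'}C(x',y)=Hp_0^\top v^y,
\]
and the optimal cost is $Hp_0^\top v^*$. The \emph{duality gap} of $(x,y)$ is $Hp_0^\top(v^x-v^y)$.

\medskip\noindent\textbf{Proximal setups.} For $y,z\in\Delta(S)^A$, let $D(y,z)=\sum_a\KL(y_a,z_a)$. An instance has \emph{radius} at most $\alpha$ if $D(y,y^0_s)\le\alpha$ for all $s$ and all $y\in\PP_s$. Here $y^0$ is a nominal kernel, which need not belong to $\PP$. A FOM knows $c,\lambda,p_0,y^0$ and $\alpha$. It learns about $\PP_s$ only through the mapping
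\begin{equation}\label{eq:prox}
\mathrm{prox}_s(G)=\arg\max_{y\in\PP_s}\ \langle G,y\rangle-D(y,y^0_s),\qquad G\in\R^{A\times S}.
\end{equation}
In one \emph{iteration}, it chooses one query for every state and then receives all the answers. The queries may depend in any way on earlier iterations. This is the $\ell_1$ setup. The $\ell_2$ setup uses $D(y,z)=\frac12\sum_a\|y_a-z_a\|_2^2$ instead, both in \eqref{eq:prox} and in the radius. FOM-VI fits this model in both setups. We use the $\ell_1$ setup unless stated otherwise.

Other centers and step sizes can be absorbed into $G$, because $D(y,z)-D(y,y_s^0)$ is affine in $y$. The entropy has infinite slope at zero, so the support of any answer $w$ contains the support of every $y\in\PP_s$. All the divergences below are therefore finite. We use the standard three-point inequality: if $w$ maximizes $\Psi=\text{affine}-\Omega D(\cdot,y_s^0)$ over $\PP_s$, where $\Omega>0$, then
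\begin{equation}\label{eq:three}
\Psi(y)\le\Psi(w)-\Omega D(y,w),\qquad\forall\,y\in\PP_s.
\end{equation}

\medskip\noindent\textbf{Baselines.} Approximate VI needs $\widetilde O(H)$ updates, each with accuracy $\mu\asymp\epsilon/H^2$. A primal-dual method computes one update in $\widetilde O(\sqrt\alpha/\mu)$ iterations. Alternatively, one can subtract $(\mu/\alpha)D(\cdot,y^0_s)$ from the objective of the $y$-player. This leaves an $O(\alpha/\mu)$-smooth function of $x_s$, in the Euclidean norm, whose gradient is given by \eqref{eq:prox}. The methods of \cite{Loginov,MBGM} minimize it in $\widetilde O((\alpha/\mu^2)^{1/3})$ iterations. These two approaches give the middle rows of Table~\ref{tab}.

\section{An Optimal First-Order Method for Robust MDPs}

Our method computes Bellman updates less accurately when the value of the next state has a large variance. The variances along a trajectory have a bounded sum, so the resulting errors do not grow with $H$. When the variance is small, high accuracy is required, but the entropic setup then permits long steps. The main difficulty is that the variance depends on the kernel, which changes during the computation.

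Throughout this section $\alpha\ge1$, $0<\epsilon\le H$, and
\begin{equation}\label{eq:param}
\eta=\frac{\epsilon}{8H},\qquad M=\left\lceil\log_2\frac{22H^2}{\epsilon}\right\rceil,\qquad\mu=2^{-M},\qquad
T=\max\left\{\Big(\frac{\alpha}{\eta\mu}\Big)^{1/3},\Big(\frac\alpha\mu\Big)^{1/2}\right\}.
\end{equation}

\subsection{Certificates for Bellman updates}

Fix a state $s$, a vector $v\in[0,1]^S$ and a level $t\in[0,1]$. Let $u_{aj}=(1-\lambda)c_{sa}+\lambda v_j-t\in[-1,1]$. For $y\in\Delta(S)^A$, define the first and second moments
\[
g_a(y)=\sum_jy_{aj}u_{aj},\qquad b_a(y)=\sum_jy_{aj}u_{aj}^2.
\]
An \emph{upper certificate} at level $t$ is an $x\in\Delta(A)$ such that $x^\top g(y)\le0$ for all $y\in\PP_s$. Equivalently, $F^x(v)_s\le t$. A \emph{lower certificate} at level $t$ is a $y\in\PP_s$ such that
\begin{equation}\label{eq:lower}
g(y)+2\eta\,b(y)+2\mu\ge0.
\end{equation}
The slack in \eqref{eq:lower} can be of order $H\mu$, which is $H$ times what approximate VI normally allows. The term in $\eta$ disappears after the change of variables
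\[
\psi(r)=r-4\eta\,r(1-r).
\]

\begin{lemma}\label{lem:var}
If $y$ is a lower certificate at level $t$, then $F^y(\psi(v))_s\ge\psi(t)-4\mu$.
\end{lemma}

Any $y\in\PP_s$ is a lower certificate at level $0$, and any $x$ is an upper certificate at level $1$. Suppose that we can find a certificate of one of the two kinds at any given level. Then $M$ bisection steps give a level $t\in[0,1-\mu]$, a lower certificate $y$ at $t$, and an upper certificate $x$ at $t+\mu$. We write $(t,x,y)=\textsc{Bisect}(s,v)$.

\subsection{Value Iteration with certificates}

Algorithm~\ref{alg:outer} runs a decreasing sequence of value vectors, which produces the policy, and an increasing one, which produces the kernel.

\begin{algorithm}[h]
\caption{Value Iteration with certificates.}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Initialize} $\overline v^0=1$, $\underline v^0=0$ and $E=\lceil H\log(8H/\epsilon)\rceil$.
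\For{epoch $\ell=0,\dots,E-1$, and all states $s$ in parallel}
\State $(t,x',y')=\textsc{Bisect}(s,\overline v^\ell)$.
\State $\overline v^{\ell+1}_s=\min\{\overline v^\ell_s,t+\mu\}$. If $t+\mu\le\overline v^\ell_s$, set $x_s=x'$.
\State $(t,x',y')=\textsc{Bisect}(s,\underline v^\ell)$.
\State $\underline v^{\ell+1}_s=\max\{\underline v^\ell_s,t\}$. If $t\ge\underline v^\ell_s$, set $y_s=y'$.
\EndFor
\State \textbf{Output} $(x,y)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:outer}
The output of Algorithm~\ref{alg:outer} satisfies $v^x-v^y\le\epsilon/H$.
\end{proposition}

Lemma~\ref{lem:var} and Proposition~\ref{prop:outer} are proved in Appendix~\ref{app:outer}.

\subsection{Computing a certificate}

We now drop the state index from $y^0_s$. We first solve an easier problem, in which the second moment in the slack is frozen at a \emph{reference kernel} $\hat y\in\PP_s$. Let
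\[
\hat b=b(\hat y),\qquad m=\eta\hat b+\mu.
\]
We look for an upper certificate, or for some $y\in\PP_s$ with $g(y)+m\ge0$.

The step size is $\theta=\alpha/T$. Let $K$ be the least positive integer with $2^K\ge2(K+1)T$, and let $\Omega=\sum_{k=0}^K2^{-k}$. Let $\pi$ be the product Laplace distribution on $\R^A$ with density proportional to
\begin{equation}\label{eq:laplace}
\xi\mapsto\exp\Big(-\Gamma\sum_a\sqrt{\theta(\hat b_a+\theta)}\;|\xi_a|\Big),\qquad\Gamma=C_0\log(2T),
\end{equation}
where $C_0$ is a large universal constant.

Algorithm~\ref{alg:inner} maintains a polytope $X$ of unnormalized policies that do well against all the kernels seen so far. It guesses a point $\bar x$ and takes a proximal step against it. If the guess is close to the updated polytope, the step is corrected and accepted. Otherwise the step is discarded, and the region $Q$ that produces the guesses is cut. As in bundle methods, we call these steps \emph{serious} and \emph{null}.

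\begin{algorithm}[h]
\caption{Search for a certificate, with reference kernel $\hat y$.}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Initialize} $n=1$, $z^i=y^0$ for $i\le0$, $Q=\R^A$ and $X=\{x\ge0: m^\top x=1\}$.
\Loop
\State Let $\bar x$ be the mean of $\pi$ conditioned on $Q$.
\State $w=\arg\max_{y\in\PP_s}\ \theta\,\bar x^\top g(y)-\sum_{k=0}^K2^{-k}D(y,z^{n-2^k})$. \Comment{one call to \eqref{eq:prox}}
\State $X\gets X\cap\{x:x^\top g(w)\le-1\}$.
\State If $X=\emptyset$, \textbf{return} a convex combination $y$ of the points $w$ found so far with $g(y)+m\ge0$.\label{line:y}
\State Let $x$ be the projection of $\bar x$ on $X$ in the norm $\|d\|_n^2=4\theta\sum_a(b_a(z^{n-1})+\theta)d_a^2$.
\If{$\|\bar x-x\|_n>1$} \Comment{null step}
\State $Q\gets Q\cap\{\xi:\langle\bar x-x,\xi-\bar x\rangle_n\le0\}$.
\Else \Comment{serious step}
\State $x^n=x$, and $z^n_{aj}\propto w_{aj}\exp(\theta(x_a-\bar x_a)u_{aj}/\Omega)$ for each action $a$.
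\State $G_n=\theta+\sum_{k=0}^K2^{-k}D(w,z^{n-2^k})$.
\State If $\sum_{i\le n}G_i\ge2(K+1)\alpha$, \textbf{return} $\sum_{i\le n}x^i$, rescaled to lie in $\Delta(A)$.\label{line:x}
\State $n\gets n+1$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:inner}
Algorithm~\ref{alg:inner} stops after $O(T\log^3(2T))$ calls to \eqref{eq:prox}. It returns an upper certificate, or some $y\in\PP_s$ with $g(y)+\eta\,b(\hat y)+\mu\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:inner}. The delayed centers $z^{n-2^k}$ ensure that only $\widetilde O(T)$ actions ever have a second moment much larger than $\hat b_a+\theta$. Each such action costs a logarithmic number of null steps. All the other actions together cost $\widetilde O(T)$ null steps, however many of them there are.

To remove the reference kernel, we feed the algorithm its own output. Start from any $y^{(0)}\in\PP_s$, such as $\mathrm{prox}_s(0)$. For $i=1,\dots,M$, run Algorithm~\ref{alg:inner} with $\hat y=y^{(i-1)}$. Stop if it returns an upper certificate, and otherwise call its output $y^{(i)}$.

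\begin{lemma}\label{lem:avg}
If no run returns an upper certificate, then $\sum_{i=1}^M2^iy^{(i)}\big/\sum_{i=1}^M2^i$ is a lower certificate.
\end{lemma}

\subsection{Complexity of Algorithm~\ref{alg:outer}}

\begin{theorem}\label{th:upper}
Let $\alpha\ge1$ and $0<\epsilon\le H$. On every instance of radius at most $\alpha$, Algorithm~\ref{alg:outer} returns a stationary policy and a kernel in $\PP$ whose duality gap is at most $\epsilon$ for every $p_0$. The number of iterations is
\[
O\left(H^2\left(\alpha^{1/3}\epsilon^{-2/3}+\alpha^{1/2}\epsilon^{-1/2}\right)\log^6\frac{2\alpha H^2}{\epsilon}\right).
\]
\end{theorem}

Lemma~\ref{lem:avg} and Theorem~\ref{th:upper} are proved in Appendix~\ref{app:total}. The first term dominates when $\epsilon\le1/\alpha$.

\medskip\noindent\textbf{Complexity for constrained KL sets.} If $\PP_s$ is a KL ball of constant radius intersected with any closed convex set, then $\widetilde O(H^2\epsilon^{-2/3})$ iterations suffice for $\epsilon\le1$.

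\medskip\noindent\textbf{Complexity for arbitrary convex sets.} Taking $y^0$ uniform gives $\alpha\le A\log S$. The bound becomes $\widetilde O(H^2(A^{1/3}\epsilon^{-2/3}+A^{1/2}\epsilon^{-1/2}))$. This covers ellipsoidal sets.

\begin{remark}
Theorem~\ref{th:upper} counts exact proximal mappings and is not a bound on running time. Between calls, Algorithm~\ref{alg:inner} solves linear and quadratic programs and computes the mean of a log-concave distribution on $\R^A$. None of these tasks involves $\PP_s$. The mean can be approximated by sampling, as in \cite{BV}, but we do not analyze inexact implementations.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
There are universal constants $c_0,H_0>0$ with the following property. Let $H\ge H_0$, $0<\epsilon\le H/64$ and $1\le\alpha\le H^2/\epsilon$. Consider a randomized FOM that, on every instance of radius at most $\alpha$, uses at most $N$ iterations and returns an $\epsilon$-optimal policy with probability at least $2/3$.
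\begin{itemize}
\item In the $\ell_1$ setup, $N\ge c_0H^2\left(\alpha^{1/3}\epsilon^{-2/3}+\alpha^{1/2}\epsilon^{-1/2}\right)/\log^{3/2}(H^2/\epsilon)$.
\item In the $\ell_2$ setup, $N\ge c_0\,\alpha^{1/3}H^{7/3}\epsilon^{-2/3}/\log(H^2/\epsilon)$.
\end{itemize}
Both bounds already hold for polyhedral uncertainty sets, with $S=O(H\log^2(H^2/\epsilon))$ and $A$ polynomial in $H^2/\epsilon$.
\end{theorem}

We describe the instances here and analyze them in Appendix~\ref{app:lower}. The parameters \eqref{eq:param} are no longer in use.

\medskip\noindent\textbf{Parameters.} Let $p=1/(H-1)$, $\delta=16\epsilon/H\le1/4$, $\mu=16\delta p$ and $L=\lfloor H/32\rfloor$. In the $\ell_1$ and $\ell_2$ setups respectively, let
\[
T=\left\lfloor10^{-3}\max\left\{\Big(\frac{\alpha}{H\mu^2}\Big)^{1/3},\Big(\frac{\alpha}{\mu\log H}\Big)^{1/2}\right\}\right\rfloor,
\qquad
T=\left\lfloor10^{-3}\Big(\frac\alpha{\mu^2}\Big)^{1/3}\right\rfloor.
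\]
Let $\kappa=4T\mu$, $J=\lceil\log_2(4T)\rceil$ and $R=\lfloor(T-1)/J\rfloor$. Since $\alpha\mu\le512$, we have $\kappa\le1/8$. Since $\mu\le4p$, taking $H_0$ large makes $T$ large and gives $L,R\ge1$. Let $W$ be the least positive even integer with $2WL^2Re^{-W/8}\le1/20$. Finally, let
\[
\rho=\frac{\mu}{6400\,WL^2RT^2H},\qquad m=\lceil3\kappa/\rho\rceil,\qquad n=80\,WL^2RTm.
\]

\medskip\noindent\textbf{States.} There are absorbing states $\bot$ and $\top$, with costs $0$ and $1$. There are layers $0,\dots,L$, each with $2W$ states $(i,\pm)$, $1\le i\le W$. Layer $k$ has a sign vector $\sigma^k\in\{\pm1\}^W$. Its states $(i,\sigma_i^k)$ are called \emph{open} and the others \emph{closed}. We fix $\sigma^0$ and draw $\sigma^1,\dots,\sigma^L$ independently and uniformly. The states of layer $0$ are absorbing, with cost $1/2$ if open and $0$ if closed.

For each $s$ in a layer $k\ge1$ and each $s'$ in layer $k-1$, there is a \emph{relay} state $[s,s']$ with cost $1/2$. Its first action leads to $s'$ and its other actions lead to $s$. The initial state also has cost $1/2$. Its first action leads to state $(1,+)$ of layer $L$, and its other actions lead to an absorbing state with cost $1/2-\delta/4$. None of these transitions is uncertain.

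\medskip\noindent\textbf{Actions in layers $k\ge1$.} A state $s$ in such a layer has one \emph{descent} action with cost $1/2$. This action leads to the relay $[s,(i,\pm)]$ with probability $(1\pm f_i)/(2W)$. The other actions have cost $1$ and form $T$ groups, which we call \emph{links}. Each link has $n$ \emph{exit} actions and $n$ \emph{marker} actions. Such an action $a$ stays at $s$ with probability $1-p-e_a$. Otherwise it leads to $\bot$ if it is an exit, and to $\top$ if it is a marker. The nominal kernel is $(f,e)=(0,0)$.

\medskip\noindent\textbf{Uncertainty sets.} In each link $t$ of each such state, draw a \emph{hidden} exit $a_t$ and a \emph{hidden} marker $a'_t$, independently and uniformly. Let $B=\{f\in\R^W:\|f\|_\infty\le1,\ \|f\|_1\le W/2\}$. The set $\PP_s$ consists of the pairs $(f,e)$ for which there exist $\xi_0,\dots,\xi_T,\zeta_1,\dots,\zeta_T\in[0,\kappa]$ such that
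\begin{align}
&f\in(\xi_0/\kappa)\,\sigma^{k-1}+(1-\xi_0/\kappa)\,B,\label{eq:c1}\\
&\left|e_a-\zeta_t1_{\{a=a_t\}}-\xi_t1_{\{a=a'_t\}}\right|\le\rho\Big(1-\frac{2\xi_t+\zeta_t}{3\kappa}\Big)&&\text{for all $t$ and all $a$ in link $t$},\label{eq:c2}\\
&\xi_t+\zeta_t\ge\xi_{t-1}-\mu&&\text{for }t=1,\dots,T,\label{eq:c3}\\
&\xi_T=0&&\text{if $s$ is closed}.\label{eq:c4}
\end{align}

To keep the cost high, the adversary must steer the descent action towards open states, which requires a large $\xi_0$. It can do so without opening an exit only if $s$ itself is open. The relays prevent this effect from fading across layers.

\begin{lemma}\label{lem:values}
These instances have radius at most $\alpha$. In layer $L$, open states have $v^*_s\ge1/2$ and closed states have $v^*_s\le(1-\delta)/2$.
\end{lemma}

A FOM learns whether $s$ is open only by reaching link $T$. We show that one query uncovers at most $J$ links, and that no link of layer $k$ is uncovered before $\sigma^{k-1}$ is known. Each layer thus takes $R$ iterations, and the layers must be handled in turn.

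\begin{remark}
Theorem~\ref{th:lower} counts iterations in which all states are queried simultaneously, as in FOM-VI. It does not show that an asynchronous method needs $\widetilde\Omega(SN^*)$ calls in total, and we leave that question open. Like other dimension-free lower bounds, it requires many actions.
\end{remark}

\appendix

\section{Proofs of Lemma~\ref{lem:var} and Proposition~\ref{prop:outer}}\label{app:outer}

Since $\eta\le1/8$, the function $\psi$ is convex and satisfies $0\le\psi'\le2$ and $r-\eta\le\psi(r)\le r$ on $[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix an action $a$. By convexity, $\psi(t+u_{aj})\le(1-\lambda)c_{sa}+\lambda\psi(v_j)$. We average this over $j\sim y_a$ and expand the quadratic $\psi$ around $t$:
\begin{align*}
(1-\lambda)c_{sa}+\lambda y_a^\top\psi(v)&\ge\psi(t)+\psi'(t)g_a(y)+4\eta b_a(y)\\
&\ge\psi(t)+\psi'(t)\big(g_a(y)+2\eta b_a(y)\big)\ge\psi(t)-4\mu.\qedhere
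\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Both $x_s$ and $y_s$ are set in the first epoch, so the output is well defined.

\emph{The policy.} If $x_s$ was last set in epoch $\ell$, then
\[
F^x(\overline v^E)_s\le F^x(\overline v^\ell)_s\le\overline v^{\ell+1}_s=\overline v^E_s.
\]
Hence $v^x\le\overline v^E$. In every epoch, Lemma~\ref{lem:var} gives
\[
\psi(\overline v^{\ell+1}_s)\le\psi(t+\mu)\le\psi(t)+2\mu\le F(\psi(\overline v^\ell))_s+6\mu.
\]
By induction, $\psi(\overline v^E)\le v^*+\lambda^E+6H\mu$. Therefore $v^x\le v^*+\lambda^E+6H\mu+\eta$.

\emph{The kernel.} If $y_s$ was last set in epoch $\ell$, then Lemma~\ref{lem:var} gives
\[
F^y(\psi(\underline v^E))_s\ge F^y(\psi(\underline v^\ell))_s\ge\psi(\underline v^E_s)-4\mu.
\]
Hence $v^y\ge\psi(\underline v^E)-4H\mu$. In every epoch, the upper certificate at level $t+\mu$ gives $\underline v^{\ell+1}_s\ge t\ge F(\underline v^\ell)_s-\mu$. By induction, $\underline v^E\ge v^*-\lambda^E-H\mu$. Therefore $v^y\ge v^*-\lambda^E-5H\mu-\eta$.

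Together, these give $v^x-v^y\le2\lambda^E+11H\mu+2\eta\le(\frac14+\frac12+\frac14)\epsilon/H$.
\end{proof}

\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}

Suppose that $X$ becomes empty. Then every $x\ge0$ with $m^\top x=1$ has $x^\top(g(w)+m)>0$ for one of the points $w$. By the minimax theorem, one convex combination $y$ of these points has $x^\top(g(y)+m)>0$ for all such $x$. So line~\ref{line:y} is well defined. It remains to justify line~\ref{line:x} and to count the steps.

We use one inequality throughout. Since $|u_{aj}|\le1$, the triangle inequality gives $|\sqrt{b_a(y)}-\sqrt{b_a(z)}|\le\|\sqrt{y_a}-\sqrt{z_a}\|_2$. The square of the right-hand side is at most $\KL(y_a,z_a)$, so
\begin{equation}\label{eq:hell}
\left(\sqrt{b_a(y)}-\sqrt{b_a(z)}\right)^2\le\KL(y_a,z_a).
\end{equation}

\subsection{Serious steps}

\begin{lemma}\label{lem:serious}
There are at most $2(K+1)T+1$ serious steps, and the output of line~\ref{line:x} is an upper certificate. Serious step $n$ satisfies $\Omega D(w,z^n)\le G_n/2$.
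\end{lemma}

\begin{proof}
The count follows from $G_n\ge\theta=\alpha/T$. Consider serious step $n$ and let $d=x^n-\bar x$. The condition $\|d\|_n\le1$ gives $\theta|d_a|\le1/2$ and $\theta^2\sum_ad_a^2b_a(z^{n-1})\le\theta/4$. By \eqref{eq:hell}, $b_a(w)\le2b_a(z^{n-1})+2\KL(w_a,z_a^{n-1})$. Hence
\[
\theta^2\sum_ad_a^2b_a(w)\le\frac\theta2+\frac12D(w,z^{n-1})\le\frac{G_n}2.
\]
For $y\in\PP_s$, the definition of $z^n$ gives
\[
\Omega D(y,z^n)=\Omega D(y,w)-\theta d^\top g(y)+\Omega\sum_a\log\sum_jw_{aj}e^{\theta d_au_{aj}/\Omega}.
\]
Using $\Omega\ge1$, and $e^r\le1+r+r^2$ for $|r|\le1$, we get
\begin{equation}\label{eq:tilt}
\theta d^\top(g(y)-g(w))\le\Omega D(y,w)-\Omega D(y,z^n)+G_n/2.
\end{equation}
Taking $y=w$ proves the last claim. Next, \eqref{eq:three} gives
\[
\theta\bar x^\top(g(y)-g(w))\le\sum_k2^{-k}D(y,z^{n-2^k})-\Omega D(y,w)-(G_n-\theta).
\]
We add this to \eqref{eq:tilt} and use $(x^n)^\top g(w)\le-1$:
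\[
\theta(x^n)^\top g(y)\le\sum_k2^{-k}\left(D(y,z^{n-2^k})-D(y,z^n)\right)-G_n/2.
\]
Now sum over $n$. For each $k$, the differences telescope to at most $2^kD(y,y^0)\le2^k\alpha$. Thus $\theta\sum_n(x^n)^\top g(y)\le(K+1)\alpha-\frac12\sum_nG_n$, which is nonpositive when line~\ref{line:x} returns.
\end{proof}

\subsection{Few second moments change}

\begin{lemma}\label{lem:heavy}
Suppose that $N$ serious steps have been made without stopping. There is a set $\mathcal B$ of at most $\beta=14(K+1)^2T$ actions such that $b_a(z^n)+\theta\le3(\hat b_a+\theta)$ for all $a\notin\mathcal B$ and all $0\le n\le N$.
\end{lemma}

\begin{proof}
We have $\sum_{n\le N}G_n<2(K+1)\alpha$, so $N\le2^K$. We first show that any real sequence $(r_i)_{i\le N}$ with $r_i=0$ for $i\le0$ satisfies
\begin{equation}\label{eq:max}
\max_{n\le N}r_n^2\le(K+1)\sum_{k=0}^KV_k,\qquad V_k=2^{-k}\sum_{i=1}^N(r_i-r_{i-2^k})^2.
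\end{equation}
Fix $n$, and let $\bar r_k$ be the mean of $r_i$ over $n-2^k<i\le n$. Then $r_n=\sum_{k<K}(\bar r_k-\bar r_{k+1})+\bar r_K$. The term $\bar r_k-\bar r_{k+1}$ is half the mean of $r_i-r_{i-2^k}$ over the same window, so its square is at most $V_k$. Also $\bar r_K^2\le V_K$, because $r_{i-2^K}=0$ for $i\le N$. The Cauchy-Schwarz inequality gives \eqref{eq:max}.

Passing through the point $w$ of serious step $n$, and using \eqref{eq:hell} and Lemma~\ref{lem:serious},
\[
\sum_k2^{-k}\Big\|\sqrt{b(z^n)}-\sqrt{b(z^{n-2^k})}\Big\|_2^2\le2\Omega D(w,z^n)+2G_n\le3G_n.
\]
Apply \eqref{eq:max} to $r_n=\sqrt{b_a(z^n)}-\sqrt{b_a(y^0)}$ and sum over $a$. The result is at most $6(K+1)^2\alpha$. Since $D(\hat y,y^0)\le\alpha$, another use of \eqref{eq:hell} gives
\[
\sum_a\ \max_{0\le n\le N}\Big(\sqrt{b_a(z^n)}-\sqrt{\hat b_a}\Big)^2\le14(K+1)^2\alpha=\beta\theta.
\]
Let $\mathcal B$ be the set of actions whose term exceeds $\theta$. Every other action has $b_a(z^n)\le2\hat b_a+2\theta$.
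\end{proof}

\subsection{Null steps}

We use Gr\"unbaum's inequality for log-concave densities \cite{LV}: every closed halfspace that contains the mean has probability at least $1/e$.

\begin{lemma}\label{lem:null}
There are $O(T\log^3(2T))$ null steps.
\end{lemma}

\begin{proof}
Let $\tau=(\beta T)^{-1/2}$, and let $J$ be the least integer larger than $3(2\Gamma T+1+\beta\log(2/\tau))$. Since $K=O(\log(2T))$, we have $J=O(C_0T\log^3(2T))$. We fix $C_0$ so that $\Gamma\ge6$ and $4J\le e^{\Gamma/16}=(2T)^{C_0/16}$ for all $T\ge1$.

Suppose that $J$ null steps occur, and consider the run up to the last of them. Each cut passes through the conditional mean. So $\pi(Q)$ stays positive, and at the end
\begin{equation}\label{eq:small}
\pi(Q)\le(1-1/e)^J\le e^{-J/3}.
\end{equation}

We now bound $\pi(Q)$ from below. Take a point $x^*$ of the current polytope $X$. It belongs to all the earlier ones. At a null step, let $\nu=(\bar x-x)/\|\bar x-x\|_n$. Since $x$ is a projection, $\langle\nu,x^*-\bar x\rangle_n\le-\|\bar x-x\|_n<-1$. Thus $x^*+\xi$ survives this cut whenever $\langle\nu,\xi\rangle_n\le1$. Let $\mathcal E$ be the set of $\xi$ that satisfy this inequality for all $J$ cuts. Then $x^*+\mathcal E\subseteq Q$.

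Draw $\xi\sim\pi$. Then $\xi_a=\omega_a/\big(\Gamma\sqrt{\theta(\hat b_a+\theta)}\big)$, where the $\omega_a$ are independent standard Laplace variables. For each cut there is a fixed vector $\tilde\nu$ with $\|\tilde\nu\|_2=1$ such that
\[
\langle\nu,\xi\rangle_n=\frac2\Gamma\sum_a\tilde\nu_a\sqrt{\frac{b_a(z^{n-1})+\theta}{\hat b_a+\theta}}\;\omega_a.
\]
We split this sum according to Lemma~\ref{lem:heavy}.
\begin{itemize}
\item The coefficients of the $\omega_a$ with $a\notin\mathcal B$ have Euclidean norm at most $4/\Gamma$. For $|r|\le1/2$ we have $\mathbb Ee^{r\omega_a}=1/(1-r^2)\le e^{2r^2}$. A Chernoff bound with parameter $\Gamma/8$ shows that this part exceeds $1/2$ with probability at most $2e^{-\Gamma/16}$. So, with probability at least $1/2$, it is at most $1/2$ for all $J$ cuts.
\item For $a\in\mathcal B$, the ratio under the square root is at most $1+1/\theta\le2T$. If $|\omega_a|\le\tau$ for all $a\in\mathcal B$, this part is at most $3\tau\sqrt{\beta T}/\Gamma\le1/2$ for every cut. That event has probability at least $(\tau/2)^\beta$.
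\end{itemize}
The two events are independent, so $\pi(\mathcal E)\ge\frac12(\tau/2)^\beta$.

Finally, $m_a\ge2(\eta\mu\hat b_a)^{1/2}$ and $m_a\ge\mu$. With $m^\top x^*=1$ and the definition of $T$, this gives
\[
\sum_a\sqrt{\theta(\hat b_a+\theta)}\;x^*_a\le\sqrt{\frac{\theta}{4\eta\mu}}+\frac\theta\mu\le2T.
\]
A translation by $x^*$ therefore lowers the density \eqref{eq:laplace} by a factor of at most $e^{2\Gamma T}$. Hence $\pi(Q)\ge\frac12e^{-2\Gamma T}(\tau/2)^\beta>e^{-J/3}$, which contradicts \eqref{eq:small}.
\end{proof}

Each pass through the loop makes one call, so Lemmas~\ref{lem:serious} and~\ref{lem:null} prove Proposition~\ref{prop:inner}.

\section{Proofs of Lemma~\ref{lem:avg} and Theorem~\ref{th:upper}}\label{app:total}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $Z=\sum_{i=1}^M2^i\ge1/\mu$, and let $y\in\PP_s$ be the stated average. The maps $g$ and $b$ are linear and $0\le b\le1$. Hence $\sum_{i=1}^M2^ib(y^{(i-1)})\le2+2Zb(y)$. Averaging the inequalities $g(y^{(i)})+\eta b(y^{(i-1)})+\mu\ge0$ with weights $2^i/Z$ gives
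\[
g(y)+2\eta b(y)+\mu+2\eta/Z\ge0.
\]
Since $2\eta/Z\le\mu$, this implies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Proposition~\ref{prop:outer} bounds the duality gap. At each state there are $2E$ bisections. Each needs $M$ certificates, and each certificate needs at most $M$ runs of Algorithm~\ref{alg:inner}. The states are processed in parallel, so the number of iterations is $O(EM^2T\log^3(2T))$. We have $\eta\mu\asymp\epsilon^2/H^3$ and $\mu\asymp\epsilon/H^2$, so $T\asymp N^*/H$. Each of $E/H$, $M$ and $\log(2T)$ is $O(\log(2\alpha H^2/\epsilon))$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

An exit or marker action $a$ contributes a term $\varphi(e_a)$ to $D(y,y^0_s)$. In the $\ell_1$ setup, $\varphi(e)$ is the KL divergence between Bernoulli laws of means $p+e$ and $p$. In the $\ell_2$ setup, $\varphi(e)=e^2$. Let $h=\varphi'$ and $\bar h=\max\{h(\rho),-h(-\rho)\}$. In both setups $h(0)=0$ and $h'\ge2$. Moreover $\rho\le p/2$ gives $\bar h\le4H\rho$, so
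\begin{equation}\label{eq:hbar}
\bar h<\mu-2\rho.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:values}}

\paragraph{Radius.} The descent action contributes at most $\log2$. Hidden actions have $e_a\in[-\rho,2\kappa]$, and the others have $|e_a|\le\rho$. In both setups $\varphi(e)\le2He^2$. The radius is therefore at most
\[
\log2+2T\varphi(2\kappa)+4TnH\rho^2.
\]
The last term is at most $1/20$, because $m\le1/\rho$. In the $\ell_1$ setup we also have $\varphi(2\kappa)\le2\kappa h(2\kappa)\le2\kappa\log H$, since $p+2\kappa\le1/2$. So the middle term is at most $\min\{256HT^3\mu^2,16T^2\mu\log H\}\le\alpha/4$. In the $\ell_2$ setup it equals $128T^3\mu^2\le\alpha/4$. As $\alpha\ge1$, the total is at most $\alpha$.

\paragraph{Open states.} At an open state, the choice $\xi\equiv\kappa$, $\zeta\equiv0$ allows the kernel with $f=\sigma^{k-1}$, $e_a=\kappa$ on hidden markers, and $e_a=0$ elsewhere. Let $v$ equal $1/2$ on open states and on relays between two open states, $1$ at $\top$, and $0$ elsewhere. Under this kernel, every action of an open state has value at least $1/2$ against $v$. For exits, this uses $\lambda p=1-\lambda$. It follows that $F(v)\ge v$, and hence $v^*\ge v$.

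\paragraph{Closed states.} Let $d=1/2-v^*$. We show by induction that closed states of layer $k$ have $d_s\ge\delta_k:=\delta(1-16/H)^k$. This holds for $k=0$. Let $s$ be closed and in layer $k\ge1$. Take a kernel with $F^y(v^*)_s=v^*_s$, and let $\xi,\zeta$ be associated variables. Under this kernel, every action has value at least $v^*_s$.

Suppose first that $\zeta_t\ge\mu$ for some $t$. Then $e_{a_t}\ge\mu/2=8\delta p$. The inequality $v_s^*\le1-\lambda+\lambda(1-p-e_{a_t})v^*_s$ gives $v^*_s\le1/(2+8\delta)\le1/2-\delta$.

Otherwise, summing \eqref{eq:c3} and using \eqref{eq:c4} gives $\xi_0\le2T\mu=\kappa/2$. By \eqref{eq:c1}, $f^\top\sigma^{k-1}\le3W/4$. So the descent action puts probability at least $1/8$ on relays $[s,s']$ with $s'$ closed. Since $d_{[s,s']}=\lambda\max\{d_s,d_{s'}\}$, we get $d_s\ge\lambda^2(\delta_{k-1}+7d_s)/8$. Hence
\[
d_s\ge\frac{\lambda^2}{8-7\lambda^2}\,\delta_{k-1}\ge\delta_k.
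\]
Finally, $\delta_L\ge\delta(1-16L/H)\ge\delta/2$.\qed

\subsection{What one query reveals}

Fix a state $s$ in a layer $k\ge1$, and fix a query. The answer is the unique minimizer over $\PP_s$ of a function
\[
\Phi_0(f)+\sum_{t=1}^T\Phi_t(e),\qquad\Phi_t(e)=\sum_{a\in\text{link }t}\big(\varphi(e_a)-\gamma_ae_a\big).
\]
The strictly convex function $\Phi_0$ and the numbers $\gamma_a$ depend only on the query.

Let $f^\circ$ minimize $\Phi_0$ over $B$, and let $e^\circ_a$ minimize $\varphi(e)-\gamma_ae$ over $[-\rho,\rho]$. We call $(f^\circ,e^\circ)$ the \emph{default answer}. Define
\[
q=-\nabla\Phi_0(f^\circ),\qquad r^\circ_a=\gamma_a-h(e^\circ_a).
\]
The gradient exists, since in the $\ell_1$ setup the entropy forces $\|f^\circ\|_\infty<1$. By optimality, $q^\top f^\circ=\max_{f\in B}q^\top f$ and $r_a^\circ e_a^\circ=\rho|r_a^\circ|$. Also, $|r^\circ_a|$ is the distance from $\gamma_a$ to $[h(-\rho),h(\rho)]$.

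We say that $\sigma^{k-1}$ is \emph{invisible} to the query if $q^\top\sigma^{k-1}\le q^\top f^\circ$. We say that link $t$ is \emph{invisible} if
\begin{equation}\label{eq:invisible}
|r^\circ_{a_t}|+|r^\circ_{a'_t}|\le\frac{\rho}{3\kappa}\sum_{a\in\text{link }t,\ a\ne a_t,a_t'}|r^\circ_a|.
\end{equation}

\begin{lemma}\label{lem:prob}
For a fixed query, a uniform sign vector is invisible with probability at least $1-e^{-W/8}$. A link with uniform hidden actions is invisible with probability at least $1-2m/n$.
\end{lemma}

\begin{proof}
Let $\tau$ be the $(W/2)$-th largest of the $|q_i|$, and let $\tilde q$ be $q$ clipped to $[-\tau,\tau]$. Then
\[
\max_{f\in B}q^\top f=\|q-\tilde q\|_1+\tau W/2,\qquad q^\top\sigma\le\|q-\tilde q\|_1+\tilde q^\top\sigma.
\]
By Hoeffding's inequality, $\tilde q^\top\sigma>\tau W/2$ has probability at most $e^{-W/8}$.

For a link, sort the exits by decreasing $|r^\circ_a|$, breaking ties by index, and do the same for the markers. If neither hidden action is among the first $m$ of its list, then \eqref{eq:invisible} holds.
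\end{proof}

For $j<T$, the \emph{$j$-truncated problem} minimizes $\Phi_0+\sum_{t\le j}\Phi_t$ subject to \eqref{eq:c1}, and to \eqref{eq:c2} and \eqref{eq:c3} for $t\le j$. The \emph{$j$-truncated answer} is its solution, completed by $e^\circ$ on the links $t>j$. This answer depends only on the query, on $\sigma^{k-1}$, and on the hidden actions of the first $j$ links. It does not depend on whether $s$ is open.

\begin{lemma}\label{lem:reveal}
If $\sigma^{k-1}$ and all links are invisible, the answer is the default answer. If $J\le j<T$ and all links $t>j-J$ are invisible, the answer is the $j$-truncated answer.
\end{lemma}

\begin{proof}
\emph{Step 1: invisible directions do not improve the objective.} If $\sigma^{k-1}$ is invisible, every $f$ allowed by \eqref{eq:c1} has $q^\top f\le q^\top f^\circ$. By convexity, $\Phi_0(f)\ge\Phi_0(f^\circ)$.

Next let link $t$ be invisible, and restrict vectors to this link. Any $e$ allowed by \eqref{eq:c2} has
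\[
\langle r^\circ,e\rangle\le\zeta_t|r^\circ_{a_t}|+\xi_t|r^\circ_{a'_t}|+\rho\Big(1-\frac{2\xi_t+\zeta_t}{3\kappa}\Big)\|r^\circ\|_1\le\rho\|r^\circ\|_1=\langle r^\circ,e^\circ\rangle.
\]
So $\Phi_t(e)\ge\Phi_t(e^\circ)$. The default answer is feasible, with $\xi=\zeta=0$. This proves the first claim.

\emph{Step 2: decay along invisible links.} Consider an optimal solution $(f,e,\xi,\zeta)$ of the $j$-truncated problem and an invisible link $t\le j$. We claim that
\begin{equation}\label{eq:decay}
\xi_t\le\max\{\mu,\xi_{t-1}/2\}.
\end{equation}
For $a$ in link $t$, let $r_a=\gamma_a-h(e_a)$, and let $U=\rho\|r\|_1/(3\kappa)$. Actions that are not hidden have $|e_a|\le\rho$, so $|r_a|\ge|r^\circ_a|$. By \eqref{eq:invisible},
\[
U\ge|\gamma_{a_t}|+|\gamma_{a_t'}|-2\bar h.
\]
By first-order optimality, no feasible change of the variables of link $t$ increases $\langle r,e\rangle$. For given $(\xi_t,\zeta_t)$, the maximum of this linear form under \eqref{eq:c2} is
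\begin{equation}\label{eq:linear}
\rho\|r\|_1+(r_{a'_t}-2U)\,\xi_t+(r_{a_t}-U)\,\zeta_t.
\end{equation}
So no feasible change of $(\xi_t,\zeta_t)$ increases \eqref{eq:linear}. Since $e_{a'_t}\ge\xi_t-\rho$ and $e_{a_t}\le\zeta_t+\rho$, we have
\begin{align*}
r_{a'_t}-2U&\le2\bar h-h(\xi_t-\rho),\\
(r_{a'_t}-2U)-(r_{a_t}-U)&\le2\bar h-h(\xi_t-\rho)+h(\zeta_t+\rho).
\end{align*}

Suppose that $\xi_t>\mu$. By $h'\ge2$ and \eqref{eq:hbar}, the first bound is negative. Lowering $\xi_t$ then increases \eqref{eq:linear}, and it only relaxes constraint \eqref{eq:c3} for link $t+1$. So constraint \eqref{eq:c3} for link $t$ must be tight. If $\xi_t>\zeta_t+\mu$, the second bound is negative too. Moving a small amount from $\xi_t$ to $\zeta_t<\kappa$ would then be feasible and would increase \eqref{eq:linear}. Hence $\xi_t\le\zeta_t+\mu$, and $2\xi_t\le\xi_t+\zeta_t+\mu=\xi_{t-1}$. This proves \eqref{eq:decay}.

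\emph{Step 3: conclusion.} Applying \eqref{eq:decay} to the links $j-J<t\le j$ gives $\xi_j\le\max\{\mu,2^{-J}\kappa\}=\mu$. We may thus set $\xi_t=\zeta_t=0$ for all $t>j$. This shows that the $j$-truncated answer belongs to $\PP_s$, whether $s$ is open or closed. It minimizes $\Phi_0+\sum_{t\le j}\Phi_t$ by definition, and each later $\Phi_t$ by Step 1.
\end{proof}

\subsection{Proof of the theorem}

Consider a FOM that uses $LR$ iterations, and fix its random seed. Write an iteration index as $\ell=(k-1)R+i$, with $1\le k\le L$ and $1\le i\le R$. Let $\mathcal I_\ell$ consist of $\sigma^1,\dots,\sigma^{k-1}$, all the hidden actions of the layers below $k$, and the hidden actions of the first $iJ$ links of each state of layer $k$. Let $\mathcal I_0$ be empty.

Define a simulated run as follows. At iteration $\ell$, states in layer $k$ give the $iJ$-truncated answer, states in higher layers give the default answer, and all other states give the true answer. These answers are determined by the queries and by $\mathcal I_\ell$. The costs and the nominal kernel are not random. By induction, the simulated queries of iteration $\ell$ are functions of $\mathcal I_{\ell-1}$.

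Note that $iJ\le RJ<T$. By Lemma~\ref{lem:reveal}, the simulated answers of iteration $\ell$ are the true ones if two conditions hold:
\begin{itemize}
\item at each state of layer $k$, the links $t>(i-1)J$ are invisible;
\item at each state of a layer $k'>k$, the vector $\sigma^{k'-1}$ and all links are invisible.
\end{itemize}
The sign vectors and hidden actions in these conditions are independent of $\mathcal I_{\ell-1}$. By Lemma~\ref{lem:prob} and a union bound, the true and simulated runs differ with probability at most
\[
LR\cdot2WL\cdot\left(e^{-W/8}+2mT/n\right)\le1/10.
\]

Let $x_1$ be the probability that the output policy gives to the first action of the initial state. By Lemma~\ref{lem:values}, the suboptimality of this policy is at least $x_1\lambda H\delta/4$ if state $(1,+)$ of layer $L$ is open. It is at least $(1-x_1)\lambda H\delta/4$ if that state is closed. One of these two numbers is at least $2\lambda\epsilon>\epsilon$. In the simulated run, $x_1$ is a function of $\mathcal I_{LR}$, so it is independent of $\sigma^L$. The true run therefore succeeds with probability at most $1/2+1/10<2/3$. After averaging over the seed, the same bound holds for some fixed instance. Hence $N>LR$.

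It remains to estimate $LR$. We have $L\asymp H$, $R\asymp T/\log T$ and $\mu\asymp\epsilon/H^2$. Both $T$ and $H$ are at most $H^2/\epsilon$. Substituting the two values of $T$ gives the two bounds of Theorem~\ref{th:lower}. Finally, $W=O(\log(H^2/\epsilon))$, $S=O(LW^2)$ and $A=1+2Tn$, which gives the stated sizes.\qed

\end{document}
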